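# A dimension threshold for the diagonal martingale integrand of a flow of forward-backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider flows of forward-backward SDEs whose random Lipschitz coefficients depend on the current state and on conditional expectations of future states, and are Hölder continuous of order greater than 1/2 in the time parameter. On short horizons, the state and the diagonal of $Y$ are known to be limits of their discretized counterparts. We ask whether the discretized martingale integrands converge too. They converge in $L^2$ if the current state and the expected terminal state enter through one real number. In any dimension, they converge in measure if the coefficients have Hölder continuous derivatives. With two real numbers, they can be unbounded in measure and the diagonal $Z^s_s$ can fail to exist, even for a scalar system with $C^1$ coefficients. Their norm grows at most logarithmically in the number of steps, and this order is attained in dimension five. As an application, a strictly convex volatility control problem with a random Lipschitz weight always has an open-loop equilibrium (at almost every time) with one Brownian factor, but may have none with two.

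## 1. Introduction

In this paper, we study the martingale integrands of the flow of forward-backward SDEs

$$
\begin{cases}
dX_s=B(s,X_s,\mathcal Y_s)\,ds+\Sigma(s,X_s,\mathcal Y_s)\,dW_s,\quad X_0=x,\\
dY^t_s=-F(t,s,X_t,\mathbb E_t[X_s],X_s,\mathcal Y_s,Y^t_s,Z^t_s)\,ds+Z^t_s\,dW_s,\quad s\in[t,T],\\
Y^t_T=G(t,X_t,\mathbb E_t[X_T],X_T),\quad t\in[0,T],
\end{cases}\tag{1.1}
$$

coupled by $\mathcal Y_s=Y^s_s$. Hamaguchi [4] introduced this system and constructed its *equilibrium solution* for small $T$. He also discretized it. For a partition $\Pi$, let $\pi(s)$ be the left endpoint of the interval containing $s$. The *$\Pi$-equilibrium solution* retains only the BSDEs that start at partition points and uses the coupling $\mathcal Y_s=Y^{\pi(s)}_s$. Its components $X^\Pi$ and $\mathcal Y^\Pi$ converge to $X$ and $\mathcal Y$ as the mesh tends to zero.

The $\Pi$-equilibrium solution has a third component, $\mathcal Z^\Pi_s:=Z^{\pi(s)}_s$, which that approximation theorem does not cover. We ask: **does $\mathcal Z^\Pi$ converge?** Its limit would be the diagonal $Z^s_s$, which enters the equilibrium condition of a time-inconsistent problem when the volatility is controlled. As noted in [4], this diagonal has no evident meaning, since each $Z^t$ is defined only up to a null set.

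Earlier constructions of the diagonal use differentiability. Hamaguchi [5] and Hernández and Possamaï [6] differentiate in $t$, and [5, Example 2.4] exhibits a deterministic two-parameter process without a diagonal. Lei and Pun [8] combine derivatives in $t$ with Malliavin derivatives. Wang and Yong [11] use classical solutions of a PDE. Possamaï and Rodriguez Polo [9] treat dependence on the current state in a Markovian model with uncontrolled volatility, by the Itô–Kunita–Wentzell formula. In (1.1), the coefficients are random and merely Lipschitz, and the *reference point* $(X_t,\mathbb E_t[X_T],\mathbb E_t[X_\cdot])$ is as rough in $t$ as Brownian motion.

We assume the hypotheses of [4], with a modulus of continuity in $t$ of order $\alpha>1/2$. The answer then depends on the dimension of the reference point.

Our first contribution is convergence for small $T$ (Theorem 3.2). If the coefficients see only one linear form of $(X_t,\mathbb E_t[X_T])$, then $\mathcal Z^\Pi$ converges in $L^2$, with no differentiability assumed. For the full system, Hölder continuous derivatives give convergence in measure.

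Our second contribution is that neither "one linear form" nor "Hölder continuous derivatives" can be relaxed to "two" or "continuous" (Theorem 4.2). A counterexample exists with scalar $X$, $Y$ and $W$, with $F=0$, and with a bounded $C^1$ random function $G(X_t,\mathbb E_t[X_T])$. We also prove that the $L^2$ norm of $\mathcal Z^\Pi$ is $O(\log N)$ for $N$ intervals, and that this order is attained (Proposition 2.3 and Theorem 4.3). Finally, the same threshold governs the existence of open-loop equilibria in a simple convex control problem (Theorem 5.1).

The obstruction is a matching problem. If $F=0$ and $G$ depends only on $X_t$, then

$$\mathbb E\int_0^T\mathcal Z^\Pi_s\,ds=\mathbb E\sum_kG(X_{t_{k-1}})(W_{t_k}-W_{t_{k-1}}).$$

Maximizing over random Lipschitz $G$ amounts to transporting random charges placed along the path of $X$. We adapt to the Brownian occupation measure the stopped multiscale construction behind the planar matching theorem of Ajtai, Komlós and Tusnády [1]; see also Talagrand [10]. Our positive results use chaining. The smooth case parallels a theorem of Flandoli, Gubinelli and Russo [3, Theorem 35], by which $\varphi\mapsto\int\varphi(W)\,dW$ has a pathwise version on $C^{1+\varepsilon}$.

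Section 2 contains the assumptions and basic estimates, Section 3 the convergence theorem, and Section 4 the counterexamples. Section 5 treats the control problem, and Section 6 lists some open questions.

## 2. The diagonal integrand of a flow

### 2.1. Notations and assumptions

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_\tau]$. The processes $X$ and $Y^t$ take values in $\mathbb R^n$ and $\mathbb R^m$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\|\cdot\|$ for that of the space $L^2_{\mathbb F}$ of square-integrable progressively measurable processes on $[0,T]$. "In measure" refers to $\mathrm{Leb}\otimes\mathbb P$, with the metric

$$\mathsf d(U,V)=\mathbb E\int_0^T(|U_s-V_s|\wedge1)\,ds .$$

The mesh of $\Pi$ is $|\Pi|$. The arguments of the coefficients are denoted by $F(t,s,\xi,\bar x,x,\eta,y,z)$ and $G(t,\xi,\bar x,x)$.

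**Assumption.**

- **(A1)** $B$, $\Sigma$ and $F(t,\cdot)$ are progressively measurable, and $G(t,\cdot)$ is $\mathcal F_T$-measurable.
- **(A2)** $R:=\mathbb E\big[(\int_0^T|B(s,0)|ds)^2+\int_0^T|\Sigma(s,0)|^2ds\big]+\sup_t\mathbb E\big[(\int_t^T|F(t,s,0)|ds)^2+|G(t,0)|^2\big]<\infty$.
- **(A3)** The coefficients are $L$-Lipschitz in all spatial variables, uniformly in $(t,s,\omega)$.
- **(A4)** For some $\alpha\in(1/2,1]$, we have $|F(t,s,\theta)-F(t',s,\theta)|\le L|t-t'|^\alpha(1+|\theta|)$ for $t,t'\le s$, where $\theta$ collects the spatial variables. The same holds for $G$.

These assumptions are in force throughout. By [4], there is $T_*=T_*(L)>0$ such that, for $T\le T_*$, the equilibrium and $\Pi$-equilibrium solutions exist uniquely and

$$\|\mathcal Y^\Pi-\mathcal Y\|\to0\quad\text{as }|\Pi|\to0.\tag{2.1}$$

For any $T$, and any *input* $\mathcal Y\in L^2_{\mathbb F}$, the equations (1.1) without the coupling have a unique solution. Put $D_\Pi[\mathcal Y]_s=Z^{\pi(s)}_s$, so that $\mathcal Z^\Pi=D_\Pi[\mathcal Y^\Pi]$. For fixed $\Pi$, the map $D_\Pi$ is continuous on $L^2_{\mathbb F}$ by the usual stability estimates.

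**Definition 2.1.** A progressively measurable process $\mathcal Z$ is a *diagonal* of $(Z^t)$ if

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^{T-\varepsilon}\mathbb E\int_t^{t+\varepsilon}(|Z^t_s-\mathcal Z_s|\wedge1)\,ds\,dt=0.\tag{2.2}$$

This is weaker than Property (D) of [5], which requires $\varepsilon^{-1}\mathbb E\int_t^{t+\varepsilon}|Z^t_s-\mathcal Z_s|ds\to0$ for every $t$.

Let $\Pi(\varepsilon,r)$ be the partition generated by $r+\varepsilon\mathbb Z$. The expression in (2.2) differs by at most $2\varepsilon$ from

$$\frac1\varepsilon\int_0^\varepsilon\mathsf d(D_{\Pi(\varepsilon,r)}[\mathcal Y],\mathcal Z)\,dr.\tag{2.3}$$

Hence a diagonal is unique, and if $D_\Pi[\mathcal Y]$ converges in measure as $|\Pi|\to0$, its limit is the diagonal.

### 2.2. BSDEs with a frozen reference point

Fix an input. In Sections 2 and 3, $C$ denotes constants that do not depend on the input or the partition. Set $\mathbb K=\mathbb R^n\times\mathbb R^n\times L^2(0,T;\mathbb R^n)$ and

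$$\Xi_t=(X_t,\mathbb E_t[X_T],\mathbb E_t[X_\cdot])\in\mathbb K,$$

$$\Theta=1+|G(0,0)|+\sup_s|X_s|+\int_0^T\big(|B(s,0)|+|F(0,s,0)|+|\mathcal Y_s|\big)ds,$$

$$\Lambda_s=(\mathbb E_s[\Theta^{3/2}])^{2/3},\qquad\Lambda^*=\sup_s\Lambda_s,\qquad\sigma_a=\inf\{s:\Lambda_s\ge a\}\wedge T\quad(a\ge1).$$

Doob's inequality gives $\|\Lambda^*\|_2\le C\|\Theta\|_2\le C(1+|x|+\sqrt R+\|\mathcal Y\|)$. Together with Minkowski's inequality, it also shows that $\Lambda^*\in L^2(\Omega)$ depends continuously on $\mathcal Y$.

We have $\Xi=M+V$, where $V_t=(\int_0^tB(s,X_s,\mathcal Y_s)ds,0,0)$ and $M$ is a continuous $\mathbb K$-valued martingale. Both $|M_T|$ and the total variation of $V$ are at most $C\Theta$. Thus, for any increasing stopping times $\tau_i$,

$$|\Xi_s|\le C\Lambda_s,\qquad\mathbb E\sum_i|\Xi_{\tau_{i+1}}-\Xi_{\tau_i}|^2\le C\,\mathbb E[\Theta^2].\tag{2.4}$$

A *label* at a stopping time $\tau$ is an $\mathcal F_\tau$-measurable pair $c=(t,p)$, where $t\le\tau$ takes finitely many values and $p=(\xi,\bar x,\varphi)\in L^2(\Omega;\mathbb K)$. Let $(Y^c,Z^c)$ solve, on $[\tau,T]$,

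$$Y^c_s=G(t,\xi,\bar x,X_T)+\int_s^TF(t,r,\xi,\varphi(r),X_r,\mathcal Y_r,Y^c_r,Z^c_r)\,dr-\int_s^TZ^c_r\,dW_r .$$

Then $Z^t=Z^{(t,\Xi_t)}$. A label at $\tau$ is also a label at every later stopping time. By uniqueness, two labels at $\tau$ give the same solution on the event where they agree.

We use the following estimate [2, Section 3], made conditional by multiplying by indicators. Let $q>1$, and let $(y,z)$ be the $L^q$ solution of a Lipschitz BSDE with terminal value $\chi$ and generator bounded by $f_s+C(|y|+|z|)$. Then

$$\mathbb E_\tau\Big[\sup_{[\tau,T]}|y|^q+\Big(\int_\tau^T|z|^2ds\Big)^{q/2}\Big]\le C_q\,\mathbb E_\tau\Big[|\chi|^q+\Big(\int_\tau^Tf_s\,ds\Big)^q\Big].\tag{2.5}$$

**Lemma 2.2.** Let $c=(t,p)$ and $c'=(t',p')$ be labels at $\tau$, and put $\Delta=\sup_{[\tau,T]}|Y^c-Y^{c'}|+(\int_\tau^T|Z^c-Z^{c'}|^2ds)^{1/2}$.

(i) For $q\in\{3/2,2\}$,
$$(\mathbb E_\tau[\Delta^q])^{1/q}\le C|p-p'|+C|t-t'|^\alpha\big(|p|+(\mathbb E_\tau[\Theta^q])^{1/q}\big).$$
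If $t=t'$, then $(\mathbb E_\tau[\Delta^4])^{1/4}\le C|p-p'|$.

(ii) On $\{\tau<\sigma_a\}$,
$$\mathbb E_\tau\int_\tau^{\sigma_a}|Z^c_s|^2ds\le C(a+|p|)^2,$$
$$\mathbb E_\tau\int_\tau^{\sigma_a}|Z^c_s-Z^{c'}_s|^2ds\le C\big(|p-p'|+|t-t'|^\alpha(a+|p|)\big)^2 .$$

*Proof.* For $(Y^c,Z^c)$, the data in (2.5) are at most $C(\Theta+|p|)$. For the difference of the two solutions, they are at most

$$C|p-p'|+C|t-t'|^\alpha\Big(\Theta+|p|+\sup|Y^c|+\int_\tau^T|Z^c_s|ds\Big).$$

This proves (i).

For (ii), we use the Garsia–Neveu energy argument. Let $z$ be $Z^c$ or $Z^c-Z^{c'}$, and let $U_s=(\int_\tau^{s\wedge\sigma_a}|z_r|^2dr)^{1/2}$. For a stopping time $\tau'\ge\tau$,

$$U_T-U_{\tau'}\le\mathbf 1_{\{\tau'<\sigma_a\}}\Big(\int_{\tau'}^T|z_r|^2dr\Big)^{1/2}.$$

The bounds above with $q=3/2$, applied at $\tau'$, give $\mathbb E_{\tau'}[U_T-U_{\tau'}]\le b$. Here $b$ is $\mathcal F_\tau$-measurable and $b^2$ has the form of the asserted bound. Therefore

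$$\mathbb E_\tau[U_T^2]=2\,\mathbb E_\tau\int_\tau^T(U_T-U_s)\,dU_s\le2b\,\mathbb E_\tau[U_T]\le2b^2.\qquad\square$$

**Proposition 2.3.** If $\Pi$ has $N$ intervals, then $\|D_\Pi[\mathcal Y]\|\le C\|\Theta\|_2\log(1+N)$. In particular, for $T\le T_*$, we have $\|\mathcal Z^\Pi\|=O(\log N)$ as $|\Pi|\to0$.

*Proof.* We follow the Rademacher–Menshov argument. Let $\Pi_j$ consist of $T$ and the points $t_k$ of $\Pi$ with $2^j\mid k$. On each interval of $\Pi_j$, the difference $D_{\Pi_j}-D_{\Pi_{j+1}}$ is either zero or $Z^{t'}-Z^t$, where $[t,t')$ is the preceding interval. Lemma 2.2(i) and (2.4) yield

$$\|D_{\Pi_j}-D_{\Pi_{j+1}}\|^2\le C\sum\mathbb E\big[|\Xi_{t'}-\Xi_t|^2+|t'-t|^{2\alpha}\Theta^2\big]\le C\,\mathbb E[\Theta^2].$$

For $2^j\ge N$, we have $D_{\Pi_j}=Z^0$, whose norm is at most $C\|\Theta\|_2$. Sum over $j$. The last assertion follows from (2.1). ∎

## 3. Convergence of the discretized integrands

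We consider two alternative conditions.

- **(B1)** There are $v,w\in\mathbb R^n$ such that $G$ depends on $(\xi,\bar x)$ only through $v\cdot\xi+w\cdot\bar x$. Either $F$ is independent of $(\xi,\bar x)$, or $w=0$ and $F$ depends on $(\xi,\bar x)$ only through $v\cdot\xi$.
- **(B2)** $F$ is differentiable in $(\xi,\bar x,y,z)$ and $G$ is differentiable in $(\xi,\bar x)$. For some $\gamma\in(0,1]$, these derivatives are $\gamma$-Hölder in the same variables, uniformly in all the others.

For example, (B1) holds if $n=1$ and the conditional expectations are absent.

A *label process* is an adapted, right-continuous, piecewise constant process $c(s)=(t(s),p(s))$ with finitely many jumps, where $t(s)\le s$ is deterministic and $\sup|p|\in L^2(\Omega)$. Let $\#c$ be its number of intervals of constancy. Define $D[c]_s=Z^{c(s)}_s$ by pasting over these intervals. The composition $c\circ\pi$ is again a label process, and $\#(c\circ\pi)\le\#c$.

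**Lemma 3.1.** Suppose that, for every input and every $a\ge1$, there are label processes $c_j$, $j\ge0$, with the following properties for all $\Pi$:

- (a) $D[c_j\circ\pi]\to D_\Pi[\mathcal Y]$ in $L^2_{\mathbb F}$ as $j\to\infty$;
- (b) $\mathbb E[\#c_j]\le C_j\,\mathbb E[\Theta^2]$;
- (c) $\|(D[c_{j+1}\circ\pi]-D[c_j\circ\pi])\mathbf 1_{[0,\sigma_a)}\|\le Ca\,2^{-\vartheta j}\|\Theta\|_2$.

Here $\vartheta>0$ and $C_j$ are independent of the input. Then every input $\mathcal Y$ has a diagonal $\mathcal Z[\mathcal Y]$, and $D_\Pi[\mathcal Y']\to\mathcal Z[\mathcal Y]$ in measure as $|\Pi|\to0$ and $\mathcal Y'\to\mathcal Y$.

*Proof.* The set of $s$ with $c_j(\pi(s))\ne c_j(s)$ has Lebesgue measure at most $|\Pi|\,\#c_j$. Off this set, $D[c_j\circ\pi]=D[c_j]$. Hence

$$\mathsf d(D_\Pi[\mathcal Y],D_{\Pi'}[\mathcal Y])\le Ca^{-2}\mathbb E[\Theta^2]+Ca2^{-\vartheta j}\|\Theta\|_2+(|\Pi|+|\Pi'|)C_j\,\mathbb E[\Theta^2].$$

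Choose $a$ large, then $j$ large, then the meshes small. It follows that $D_\Pi$ converges in measure, uniformly on bounded sets of inputs. Each $D_\Pi$ is continuous, so the limit is continuous, and the assertion follows. ∎

**Theorem 3.2.** Assume (A1)–(A4) and either (B1) or (B2), and let $T\le T_*$. Then the equilibrium solution has a diagonal $\mathcal Z$, and $\mathcal Z^\Pi\to\mathcal Z$ in measure as $|\Pi|\to0$. Under (B1), $\mathcal Z\in L^2_{\mathbb F}$ and $\|\mathcal Z^\Pi-\mathcal Z\|\to0$.

For arbitrary $T$, the same conclusions hold for $D_\Pi[\mathcal Y]$ with any fixed input.

*Proof.* By (2.1), convergence in measure follows once we verify the hypotheses of Lemma 3.1.

*Step 1: the hypotheses under (B1).* There is a unit vector $\mathsf e\in\mathbb K$ such that $Z^{(t,p)}$ depends on $p$ only through $\langle p,\mathsf e\rangle$. Put $U=\langle\Xi,\mathsf e\rangle$ and $\lambda_j=2^{-\alpha j}$.

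Let $t_j(s)$ be $s$ rounded down to $T2^{-j}\mathbb Z$. Let $r_j$ start at a point of $a\lambda_j\mathbb Z$ nearest to $U_0$, and reset it to $U_s$ whenever $|U_s-r_j|$ reaches $a\lambda_j$. Thus $r_j\in a\lambda_j\mathbb Z$ and $|r_j-U|\le a\lambda_j$. Set $c_j=(t_j,r_j\mathsf e)$. Lemma 2.2(i) gives (a), and (2.4) gives (b).

We claim that, for every stopping time $\sigma\le\sigma_a$,

$$\|(D[c_{j+1}\circ\pi]-D[c_j\circ\pi])\mathbf 1_{[\sigma,\sigma_a)}\|^2\le Ca^22^{-(\alpha-1/2)j}\,\mathbb P(\sigma<\sigma_a).\tag{3.1}$$

The pair $(c_j,c_{j+1})\circ\pi$ takes values in a countable deterministic set. For each value, apply Lemma 2.2(ii) at the first time in $[\sigma,\sigma_a)$ at which it is taken. There $|t-t'|\le T2^{-j}$, $|p-p'|\le2a\lambda_j$ and $|p|\le Ca$. This one application bounds the contribution of all visits to that value. So the left side of (3.1) is at most $Ca^2\lambda_j^2\,\mathbb E[\mathcal N]$, where $\mathcal N$ is the number of *distinct* values taken on $[\sigma,\sigma_a)$.

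The times with $\pi(s)<\sigma$ contribute at most one value. Since $U$ is real valued,

$$\mathcal N\le C\,\mathbf 1_{\{\sigma<\sigma_a\}}\sum_I\Big(1+\frac{\operatorname{osc}(U;I\cap[\sigma,T])}{a\lambda_j}\Big),$$

where $I$ runs over the dyadic intervals of length $T2^{-j-1}$. Let $[U]$ be the quadratic variation of $U$. The BDG and Cauchy–Schwarz inequalities give

$$\mathbb E_\sigma\sum_I\operatorname{osc}(U;I\cap[\sigma,T])\le C\,\mathbb E_\sigma\big[2^{j/2}([U]_T-[U]_\sigma)^{1/2}+\Theta\big]\le C2^{j/2}\Lambda_\sigma .$$

In the last step we used BDG with exponent $3/2$ and $|M_T|\le C\Theta$. As $\Lambda_\sigma<a$ on $\{\sigma<\sigma_a\}$, we obtain

$$\mathbb E[\mathcal N]\le C(2^j+2^{j/2}/\lambda_j)\,\mathbb P(\sigma<\sigma_a).$$

This proves (3.1), and the case $\sigma=0$ gives (c).

*Step 2: convergence in $L^2$ under (B1).* Before $\sigma_a$, the process $c_0$ takes at most $C$ values. Apply the first estimate of Lemma 2.2(ii) to each of them, and sum the square roots of (3.1). This gives

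$$\|D_\Pi\mathbf 1_{[\sigma,\sigma_a)}\|^2\le Ca^2\,\mathbb P(\sigma<\sigma_a).$$

Using this on the intervals $[\sigma_{2^ka},\sigma_{2^{k+1}a})$, $k\ge0$, we find

$$\|D_\Pi\mathbf 1_{[\sigma_a,T]}\|^2\le C\,\mathbb E[(\Lambda^*)^2;\Lambda^*\ge a].\tag{3.2}$$

Now let $\mathcal Y^k\to\mathcal Y$ and $|\Pi_k|\to0$. Split $D_{\Pi_k}[\mathcal Y^k]$ as

$$D_{\Pi_k}\mathbf 1_{[\sigma_a,T]}+(D_{\Pi_k}-D[c_j\circ\pi_k])\mathbf 1_{[0,\sigma_a)}+D[c_j\circ\pi_k]\mathbf 1_{[0,\sigma_a)},$$

where all objects refer to $\mathcal Y^k$. By (3.2), the first term is small in $L^2$, uniformly in $k$, when $a$ is large. By (3.1), so is the second when $j$ is large. The third is dominated by the sum of $|Z^c|$ over a finite set of deterministic labels depending only on $a$ and $j$. This sum converges in $L^2$ as $k\to\infty$. Hence the squares $|D_{\Pi_k}[\mathcal Y^k]|^2$ are uniformly integrable, and the convergence holds in $L^2$.

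*Step 3: linearization under (B2).* The derivatives are bounded, so we may decrease $\gamma$ and assume $1+\gamma\le2\alpha$.

For a label $c=(t,p)$ at $\tau$ and $h=(\xi',\bar x',\varphi')\in\mathbb K$, consider the linear BSDE with terminal value $\partial_\xi G\,\xi'+\partial_{\bar x}G\,\bar x'$ and generator

$$\partial_\xi F\,\xi'+\partial_{\bar x}F\,\varphi'(s)+\partial_yF\,y+\partial_zF\,z.$$

The derivatives are evaluated along the BSDE for $(Y^c,Z^c)$. Denote its martingale integrand by $\dot Z^ch$. By (2.5),

$$\mathbb E_\tau\int_\tau^T|\dot Z^c_sh|^2ds\le C(|\xi'|+|\bar x'|+\|\varphi'\|_{L^1})^2 .$$

The $L^2$-normalized indicators of the dyadic intervals of any one generation have squared $L^1$ norms summing to $T$. Let $(e_k)$ be the orthonormal basis of $\mathbb K$ made of coordinate vectors and Haar functions. Hilbert–Schmidt norms on finite-dimensional subspaces do not depend on the orthonormal basis. Therefore $K^c:=(\sum_k|\dot Z^ce_k|^2)^{1/2}$ satisfies

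$$\mathbb E_\tau\int_\tau^T(K^c_s)^2ds\le C.\tag{3.3}$$

If $\tau'\ge\tau$ and $h$ is bounded and $\mathcal F_{\tau'}$-measurable, the corresponding integrand on $[\tau',T]$ is $\sum_k\langle h,e_k\rangle\dot Z^ce_k$. In particular, $|\dot Z^ch|\le|h|K^c$.

The difference $(y,z)$ of the solutions with labels $(t,p+h)$ and $(t,p)$ solves the linear BSDE up to Taylor remainders. These are at most $C|h|^{1+\gamma}$ in the terminal value and $C(|\xi'|+|\varphi'(s)|+|y_s|+|z_s|)^{1+\gamma}$ in the generator. By (2.5) and the fourth-moment bound of Lemma 2.2(i),

$$\mathbb E_{\tau'}\int_{\tau'}^T|z_s-\dot Z^c_sh|^2ds\le C|h|^{2+2\gamma}.$$

Let $c'=(t',p')$ be a label at $\tau'$ with $|t'-t|\le T4^{-l}$ and $|p'-p|\le2^{1-l}$. Adding the change in $t$, which Lemma 2.2(ii) controls, we get on $\{\tau'<\sigma_a,\ |p|\le Ca\}$

$$\mathbb E_{\tau'}\int_{\tau'}^{\sigma_a}|Z^{c'}_s-Z^c_s-\dot Z^c_s(p'-p)|^2ds\le Ca^24^{-(1+\gamma)l}.\tag{3.4}$$

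*Step 4: the hypotheses under (B2).* Let $t_j(s)$ be $s$ rounded down to $T4^{-j}\mathbb Z$. Start $p_j$ at $\Xi_0$, and reset it to $\Xi_s$ whenever $|\Xi_s-p_j|$ reaches $2^{-j}$. Then $c_j=(t_j,p_j)$ satisfies (a), and (2.4) gives $\mathbb E[\#c_j]\le C4^j\mathbb E[\Theta^2]$.

To prove (c), put $l=\lfloor2j/(2+\gamma)\rfloor$. Expand both $D[c_j\circ\pi]$ and $D[c_{j+1}\circ\pi]$ to first order around the label $c_l\circ\pi$. The constant terms cancel, and the linear terms differ by at most $2^{1-j}K^{c_l\circ\pi}$.

Apply (3.3) once on each interval of constancy of $c_l\circ\pi$. Apply (3.4) once on each interval of constancy of $(c_l,c_i)\circ\pi$, for $i=j,j+1$. The square of the norm in (c) is then at most

$$Ca^2\big(4^{l-j}+4^{j-(1+\gamma)l}\big)\mathbb E[\Theta^2]\le Ca^24^{-\gamma j/(2+\gamma)}\,\mathbb E[\Theta^2].\qquad\square$$

## 4. Divergence in dimension two and higher

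In this section, $m=1$, $F=0$, and the forward equation does not involve $\mathcal Y$. So the equilibrium and $\Pi$-equilibrium solutions exist for every $T$, and they share the same $X$ and $Z^t$. The letter $c$ now denotes positive constants.

We first construct one building block on $[0,1]$. An *$N$-frame* is a triple $(u^0,u^1,u^2)$ of deterministic functions with values in the unit sphere of $\mathbb R^d$, mutually orthogonal in $L^2$ on each interval $[k/N,(k+1)/N]$. Such frames exist even for $d=1$. Put

$$\beta_s=\Big(\int_0^su^1\cdot dW,\ \int_0^su^2\cdot dW\Big),\qquad H_J=\sum_{j=1}^J\frac1j .$$

**Lemma 4.1.** There are universal constants $c_0,C_0>0$ with the following property. For each $J\ge1$ and every $N$-frame with $N\ge N_0(J)$, there is a finite sum $g(p)=\sum_Q\kappa_Q\phi_Q(p)$ such that:

- each $\phi_Q\in C_c^\infty(\mathbb R^2)$ is deterministic, and each $\kappa_Q=\int_0^1z^Q\cdot dW$ is bounded;
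- $|g|+|\nabla g|\le C_0$;
- the field $\psi(s,p)=\sum_Qz^Q_s\phi_Q(p)$ satisfies

$$\mathbb E\int_0^1\psi(s,\beta_s)\cdot u^0_s\,ds\ge c_0\sqrt{H_J},\qquad\Big\|\sup_p|\psi(\cdot,p)|\Big\|\le C_0\sqrt{H_J}.\tag{4.1}$$

*Proof.* For $1\le j\le J$, tile $[1,2)^2$ by the family $\mathcal D_j$ of half-open squares $Q=p_Q+\ell_j[0,1)^2$, where $\ell_j=4^{-j}$. Put

$$Q^+=p_Q+\ell_j[\tfrac14,\tfrac12)^2,\qquad Q^-=p_Q+\ell_j[\tfrac34,1)^2.$$

Fix $\phi\in C_c^\infty((0,\frac34)^2)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,\frac12]^2$. Let $\phi_Q(p)=\ell_j\phi((p-p_Q)/\ell_j)$. Finally, set

$$\mu=\frac1N\sum_{k<N}\delta_{\beta_{k/N}},\qquad\varrho_Q=\frac{\mu(Q^+)\mu(Q^-)}{\mu(Q^+)+\mu(Q^-)}\quad(0/0=0).$$

*Step 1: occupation estimates.* We show that, for large $N$ and $Q\in\mathcal D_j$,

$$\mathbb P(\varrho_Q>0)\le C/j,\qquad\mathbb E\sqrt{\varrho_Q}\ge c\,\ell_j/\sqrt j.\tag{4.2}$$

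The points $\beta_{k/N}$ have the law of a sampled planar Brownian motion. Let $\bar\mu$ be the occupation measure of that motion on $[0,1]$, and define $\bar\varrho_Q$ accordingly.

For $t\in[1/2,2]$, the planar heat kernel integrated over $[0,t]$ is comparable to $\log(e/|p|)$ on $\{|p|\le1\}$, and to $1$ on $[1,2]^2$. The Markov property therefore gives

$$\mathbb E[\bar\mu(Q)^k]\le C\ell_j^{2k}j^{k-1}\quad(1\le k\le4),\qquad\mathbb E[\bar\mu(Q^+)\bar\mu(Q^-)]\ge c\,\ell_j^4j .$$

The expected time spent in $Q$ before time $2$ is at most $C\ell_j^2$. After hitting $\overline Q$, the expected time spent in $Q$ during the next unit of time is at least $c\ell_j^2j$. This proves the first bound in (4.2).

Next, $\bar\mu(Q^+)\bar\mu(Q^-)\le\bar\varrho_Q^{1/4}\bar\mu(Q)^{7/4}$. By Cauchy–Schwarz,

$$c\,\ell_j^8j^2\le\mathbb E\big[\sqrt{\bar\varrho_Q}\big]\,\mathbb E[\bar\mu(Q)^{7/2}]\le C\ell_j^7j^{5/2}\,\mathbb E\sqrt{\bar\varrho_Q}.$$

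Since $\bar\mu$ does not charge the boundaries of the squares, $\mathbb E\sqrt{\varrho_Q}\to\mathbb E\sqrt{\bar\varrho_Q}$ as $N\to\infty$. There are finitely many squares, so the second bound follows.

*Step 2: construction of $g$.* Let $\mathcal G=\sigma(\beta_{k/N}:k\le N)$ and

$$\Gamma(f)=\sum_{k<N}f(\beta_{k/N})\int_{k/N}^{(k+1)/N}u^0\cdot dW .$$

The Wiener integrals here are independent of $\mathcal G$. So, given $\mathcal G$, the family $\Gamma$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle_{L^2(\mu)}$.

When $\varrho_Q>0$, put

$$h_Q=\sqrt{\varrho_Q}\Big(\frac{\mathbf 1_{Q^+}}{\mu(Q^+)}-\frac{\mathbf 1_{Q^-}}{\mu(Q^-)}\Big),\qquad\mathsf s_Q=\operatorname{sign}\Gamma(h_Q).$$

Otherwise put $\mathsf s_Q=0$. The $h_Q$ are orthonormal in $L^2(\mu)$, and $\langle\phi_Q,h_Q\rangle=\ell_j\sqrt{\varrho_Q}$.

Let $a_j=(jH_J)^{-1/2}$, so that $\sum a_j^2=1$. Starting from $g_0=0$, define

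$$g_j=g_{j-1}+\sum_{Q\in\mathcal D_j}\kappa_Q\phi_Q,\qquad\kappa_Q=a_j\chi_Q\mathsf s_Q,\qquad\chi_Q=\mathbf 1\{|\nabla g_{j-1}(p_Q)|\le2\|\nabla\phi\|_\infty\}.$$

Set $g=g_J$. Clearly $|g|\le1$. Also $|\nabla^2g_{j-1}|\le C/\ell_j$, so $|\nabla g_j|\le C$ on each square with $\chi_Q=1$. Elsewhere $g_j=g_{j-1}$. Induction bounds $|\nabla g|$ by a universal constant.

The variable $\chi_Q$ depends only on the signs of the squares strictly containing $Q$. Hence $\kappa_Q$ is centered. Given $\mathcal G$, the vector $\nabla g_{j-1}(p_Q)$ is a sum of martingale differences with second moment at most $\|\nabla\phi\|_\infty^2$. Therefore $\mathbb P(\chi_Q=1|\mathcal G)\ge3/4$.

Given $\mathcal G$, the variable $\Gamma(h_Q)$ is independent of the pair formed by $\chi_Q$ and $\Gamma(\phi_Q-\langle\phi_Q,h_Q\rangle h_Q)$. Consequently,

$$\mathbb E[\kappa_Q\Gamma(\phi_Q)|\mathcal G]\ge\tfrac34\sqrt{2/\pi}\,a_j\ell_j\sqrt{\varrho_Q}.$$

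There are $\ell_j^{-2}$ squares in $\mathcal D_j$, so (4.2) yields

$$\mathbb E\,\Gamma(g)\ge c\sum_ja_jj^{-1/2}=c\sqrt{H_J}.$$

*Step 3: proof of (4.1).* By Itô's isometry,

$$\mathbb E\,\Gamma(g)=\mathbb E\int_0^1\psi(s,\beta_{\lfloor Ns\rfloor/N})\cdot u^0_s\,ds.$$

Replacing $\beta_{\lfloor Ns\rfloor/N}$ by $\beta_s$ changes this by at most $C_JN^{-1/2}$. This proves the first inequality for large $N$.

The $\phi_Q$ of one generation have disjoint supports. By (4.2),

$$\Big\|\sup_p|\psi(\cdot,p)|\Big\|\le\sum_j\ell_j\Big(\sum_{Q\in\mathcal D_j}\mathbb E[\kappa_Q^2]\Big)^{1/2}\le C\sum_ja_jj^{-1/2}=C\sqrt{H_J}.\qquad\square$$

**Theorem 4.2.** Let $T>0$, and consider either of the following settings:

- (a) $n=d=1$, $x=0$, $\Sigma=1$, the drift $B$ is a suitable adapted process, and $G=G(\xi,\bar x)$;
- (b) $n=2$, $d=3$, $X=(W^1,W^2)$, and $G=G(\xi)$.

There is a random function $G$ with $|G|+|\nabla G|\le1$, whose gradient has a deterministic modulus of continuity, such that (A1)–(A4) hold and the equilibrium solution has no diagonal. Moreover, the processes $\mathcal Z^\Pi$, over uniform partitions, are not bounded in measure.

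More precisely, there are $N_i\to\infty$, $b_i\to\infty$ and deterministic functions $u^{(i)}$ with $|u^{(i)}|\le1$ such that

$$\mathbb E\int_0^T\mathcal Z^\Pi_s\cdot u^{(i)}_s\,ds\ge b_i,\qquad\|\mathcal Z^\Pi\|\le Cb_i\tag{4.3}$$

whenever $|\Pi|\le T/N_i$ and $\Pi$ has at most $N_i+1$ intervals. In (b), we can take $u^{(i)}=e_3$.

*Proof.* We begin with (a). Put $S=T/2$. Let $r_k$ alternate between $1$ and $-1$ on the dyadic subintervals of $[0,S)$ of length $S2^{-k}$, and vanish elsewhere. We will choose integers $0=k_0<k_1<\cdots$ and positive numbers $\eta_1=1/2$, $\eta_{i+1}\le\eta_i/2$. Set

$$f_i=\sum_{l\le i}\eta_lr_{k_l+1},\qquad f=\lim_if_i,\qquad B_s=\frac1S\mathbf 1_{(S,T]}(s)\int_0^Sf\,dW .$$

For $t\le S$, the reference point is

$$P_t:=(X_t,\mathbb E_t[X_T])=\Big(W_t,\ W_t+\int_0^tf\,dW\Big).$$

Let $P^i$ be the same expression with $f_i$ in place of $f$. We construct $G=\sum_iG_i$ with $|G_i|+|\nabla G_i|\le\eta_i$.

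*Construction of $G_i$.* Suppose that $k_{i-1}$ and $\eta_i$ have been chosen. On each dyadic interval $I=[t_I,t_I+\ell)$ of length $\ell=S2^{-k_{i-1}-1}$, the function $f_{i-1}$ is constant. For $k_i>k_{i-1}+1$, the triple $(r_{k_i+2},1,r_{k_i+1})$, rescaled from $I$ to $[0,1]$, is a $2^{k_i-k_{i-1}-1}$-frame. Let $\beta^I$ be the associated process for the rescaled Brownian motion. For $t\in I$,

$$P^i_t-P^i_{t_I}=\sqrt\ell\,A_I\beta^I_{(t-t_I)/\ell},\qquad A_I=\begin{pmatrix}1&0\\1+f_{i-1}(t_I)&\eta_i\end{pmatrix}.$$

With $g^I,\psi^I$ from Lemma 4.1 and $\Phi_I(p)=\ell^{-1/2}A_I^{-1}(p-P^i_{t_I})$, define

$$G_i(p)=\delta_i\sqrt\ell\sum_Ig^I(\Phi_I(p)),\qquad\Psi_i(s,p)=\delta_i\,\psi^I\Big(\frac{s-t_I}\ell,\Phi_I(p)\Big)\quad(s\in I).$$

Put $\Psi_i=0$ for $s\ge S$. We can fix $\delta_i>0$, independently of $J$ and $k_i$, so that $|G_i|+|\nabla G_i|\le\eta_i$.

Each coefficient of $g^I$ is a stochastic integral over $I$, and $\Phi_I$ is $\mathcal F_{t_I}$-measurable. Hence the martingale integrand of $G_i(P_t)$ on $[t,T]$ is $\Psi_i(s,P_t)$.

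Let $u^{(i)}=r_{k_i+2}$ and $b_i=c_0S\delta_i\sqrt{H_J}/4$. Choose $J$ so large that

$$b_i\ge i+(1+\sqrt T)\sum_{l<i}\Big\|\sup_p|\Psi_l(\cdot,p)|\Big\|,$$

and then choose $k_i$ so large that Lemma 4.1 applies. We obtain

$$\mathbb E\int_0^S\Psi_i(s,P^i_s)u^{(i)}_s\,ds\ge4b_i,\qquad\Big\|\sup_p|\Psi_i(\cdot,p)|\Big\|\le Cb_i .$$

*Choice of $N_i$ and $\eta_{i+1}$.* The field $\Psi_i$ is Lipschitz in $p$, with a constant in $L^2_{\mathbb F}$. So, for $|\Pi|\le T/N_i$,

$$\mathbb E\int_0^S|\Psi_i(s,P_{\pi(s)})-\Psi_i(s,P^i_s)|\,ds\le C_i(N_i^{-1/2}+\eta_{i+1}).$$

If $\Pi$ has at most $N_i+1$ intervals, the tail $\sum_{l>i}G_l$ contributes to $\mathcal Z^\Pi$ a process of norm at most $2\eta_{i+1}\sqrt{N_i+1}$.

Choose $N_i\ge i$ large, and then $\eta_{i+1}$ small, so that both bounds are at most $b_i/(1+\sqrt T)$. This completes the induction and proves (4.3). Each $G_i$ has a bounded Hessian, so $\nabla G$ has a deterministic modulus of continuity.

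In (b), use the same construction with $P^i=P=(W^1,W^2)$, with $A_I$ the identity, and with the constant frame $(e_3,e_1,e_2)$.

*Conclusion.* By (4.3) and the Paley–Zygmund inequality, the set $\{|\mathcal Z^\Pi|\ge b_i/(2T)\}$ has measure at least $1/(4C^2)$. This applies to the uniform partition with $N_i$ intervals and to every $\Pi(T/N_i,r)$. If a diagonal existed, (2.3) would give shifts $r_i$ along which $\mathcal Z^{\Pi(T/N_i,r_i)}$ converges in measure. This is impossible. ∎

In higher dimensions, the bound of Proposition 2.3 is attained. We use functions that vary along the Brownian path although they are flat on it, an idea going back to Whitney [12].

**Theorem 4.3.** Let $n=5$, $d=6$ and $X=(W^1,\dots,W^5)$. There is a bounded random function $G(\xi)$, Lipschitz uniformly in $\omega$, such that $\|\mathcal Z^\Pi\|\ge c\log(1/|\Pi|)$ for all partitions of sufficiently small mesh.

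*Proof.* By scaling, we take $T=1$. Let $\theta(h)=\min(h^{3/4},h^{1/4})$. For a closed dyadic interval $I$ and $\kappa>0$, let $E_I$ be the set of $r\in I$ such that

$$|X_s-X_t|\ge\kappa|I|^{1/2}\,\theta\big((s-t)/|I|\big)\quad\text{whenever }0\le t\le r\le s\le1 .$$

We first show that $E_I$ is large. For a two-sided Brownian motion in $\mathbb R^5$, let $m_1$ be the minimal distance between its values at times $t\le0\le s$ with $1\le s-t\le2$. Take a time grid of mesh $\eta^{9/4}$. There are $O(\eta^{-9/2})$ pairs of grid times at least $1/2$ apart. For each pair, the two values are within $3\eta$ with probability $O(\eta^5)$. The probability of an oscillation larger than $\eta$ on some grid interval is $O(\eta^{-9/4}e^{-c\eta^{-1/4}})$. Thus $\mathbb P(m_1<\eta)\le C\eta^{1/2}$.

Apply this by scaling to each range $2^i\le(s-t)/|I|\le2^{i+1}$. For small $\kappa$ and every $r\in I$,

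$$\mathbb P(r\notin E_I)\le C\sum_{i\in\mathbb Z}(\kappa2^{-|i|/4})^{1/2}\le\frac1{16}.$$

Define

$$\psi_I(t)=|I|^{-1/2}\min\big(|E_I\cap[0,t]|,\ |E_I\cap[t,1]|\big).$$

With probability at least $1/2$, we have $|I\setminus E_I|\le|I|/8$. Hence $\mathbb E\psi_I(t)\ge|I|^{1/2}/16$ on the middle half of $I$.

Let $\mathsf s_I$ be the sign of the increment of $W^6$ over $I$, and put $f=\sum_I\mathsf s_I\psi_I$. This series converges uniformly, with a deterministic bound.

Fix $t<s$ and write $h_I=(s-t)/|I|$. In each generation, $\psi_I(s)\ne\psi_I(t)$ for at most two intervals. For such an interval, $E_I$ meets $[t,s]$, so

$$|\psi_I(s)-\psi_I(t)|\le|I|^{1/2}\min(1,h_I)\le\kappa^{-1}\min(h_I^{1/4},h_I^{-1/4})\,|X_s-X_t| .$$

Summing gives $|f(s)-f(t)|\le C|X_s-X_t|$. Therefore

$$G(\xi)=\min_t\{f(t)+C|\xi-X_t|\}\wedge\max f$$

is bounded and Lipschitz, and $G(X_t)=f(t)$.

By Itô's isometry and the independence of $W^6$ and $X$,

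$$\mathbb E\int_0^1\mathcal Z^\Pi_s\cdot e_6\,ds=\sum_k\mathbb E[f(t_{k-1})(W^6_{t_k}-W^6_{t_{k-1}})]=\sqrt{2/\pi}\sum_I|I|^{-1/2}\int_I\mathbb E\psi_I(\pi(s))\,ds .$$

All terms are nonnegative. If $|I|\ge4|\Pi|$, then $\pi$ maps the third quarter of $I$ into its middle half, so the term of $I$ is at least $c|I|$. Each such generation contributes at least $c$, which proves the theorem. ∎

## 5. Open-loop equilibria of a convex control problem

Let $P=(W^1,\dots,W^k)$ be a factor process, with $k\le d$. Let $G(\xi)$ be a bounded $\mathcal F_T$-measurable function, Lipschitz in $\xi\in\mathbb R^k$ uniformly in $\omega$. A control $u\in L^2_{\mathbb F}$ with values in $\mathbb R^d$ generates the wealth $V^u_t=\int_0^tu\cdot dW$. Its cost, seen from time $t$, is

$$\mathcal J_t(u)=\mathbb E_t\Big[\frac12\int_t^T|u_s|^2ds-G(P_t)V^u_T\Big].$$

Let $Z^t$ be the martingale integrand of $G(P_t)$. Up to terms unaffected by the control after time $t$,

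$$\mathcal J_t(u)=\frac12\,\mathbb E_t\int_t^T|u_s-Z^t_s|^2ds.$$

So the cost is strictly convex. If control is handed over only at the points of $\Pi$, the unique equilibrium is $\mathcal Z^\Pi$.

Let $u^{t,\varepsilon,v}$ equal $v$ on $[t,t+\varepsilon)$ and $u$ elsewhere. Following Hu, Jin and Zhou [7], but allowing a null set of times, we call $u$ an *open-loop equilibrium* if, for a.e. $t$ and every square-integrable $\mathcal F_t$-measurable $v$,

$$\liminf_{\varepsilon\downarrow0}\frac{\mathcal J_t(u^{t,\varepsilon,v})-\mathcal J_t(u)}\varepsilon\ge0\quad\text{a.s.}$$

For the numerator, we take the version continuous in $\varepsilon$, namely

$$\frac12\int_t^{t+\varepsilon}\mathbb E_t\big[|v-Z^t_s|^2-|u_s-Z^t_s|^2\big]ds.\tag{5.1}$$

**Theorem 5.1.** Let $T>0$. If $k=1$, an open-loop equilibrium exists for every such $G$ and every $d$. If $k=2$, $d=3$, and $G$ is the function of Theorem 4.2(b), there is none.

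*Proof.* Let $k=1$, and let $\zeta^\xi$ be the martingale integrand of $G(\xi)$. By the BDG inequality, $\xi\mapsto\zeta^\xi$ is Lipschitz with values in the reflexive space $L^4(\Omega;L^2(0,T))$. It is therefore the integral of a bounded derivative $\dot\zeta^\xi$. Choose the version $\zeta^\xi_s=\zeta^0_s+\int_0^\xi\dot\zeta^y_s\,dy$. Then $Z^t_s=\zeta^{P_t}_s$.

Put $u_s=\zeta^{P_s}_s$ and $K_s^2=\int_{\mathbb R}(1+y^2)^{-1}|\dot\zeta^y_s|^2dy$. We have $\int_0^TK_s^2ds\in L^2(\Omega)$, and

$$|u_s-Z^t_s|^2\le|P_s-P_t|\,(1+\sup|P|^2)\,K_s^2 .$$

Taking $t=0$ shows that $u\in L^2_{\mathbb F}$. By the Brownian modulus of continuity, the process

$$q_\varepsilon(t)=\frac1\varepsilon\,\mathbb E_t\int_t^{(t+\varepsilon)\wedge T}|u_s-Z^t_s|^2ds$$

satisfies $\mathbb E\int_0^Tq_\varepsilon\,dt\le C\varepsilon^{1/4}$. Thus $q_\varepsilon\to0$ a.e. along $\varepsilon=2^{-j}$. Since $\varepsilon q_\varepsilon$ is increasing in $\varepsilon$, the same holds as $\varepsilon\downarrow0$. By (5.1), $u$ is an equilibrium.

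Now let $k=2$, and suppose that $u$ is an equilibrium. Put $\varepsilon=T/N_i$, extend all processes by zero after $T$, and define

$$\mathsf a_i(t)=\frac1{\varepsilon b_i}\mathbb E_t\int_t^{t+\varepsilon}Z^t_s\cdot e_3\,ds,$$

$$\mathsf z_i(t)^2=\frac1{\varepsilon b_i^2}\mathbb E_t\int_t^{t+\varepsilon}|Z^t_s|^2ds,\qquad\mathsf u_i(t)^2=\frac1\varepsilon\mathbb E_t\int_t^{t+\varepsilon}|u_s|^2ds .$$

Average (4.3) over the partitions $\Pi(\varepsilon,r)$, $0\le r<\varepsilon$. The initial interval $[0,r)$ contributes at most $\sqrt T\|Z^0\|\le\sqrt T$ to the first expression there. Hence

$$\mathbb E\int_0^T\mathsf a_i\,dt\ge1-\frac{\sqrt T}{b_i},\qquad\|\mathsf z_i\|\le C,\qquad\|\mathsf u_i\|\le\|u\| .$$

For $v=\lambda e_3$ with $\lambda>0$, the expression (5.1) divided by $\varepsilon$ is at most $\lambda^2/2-b_i(\lambda\mathsf a_i-\mathsf z_i\mathsf u_i)$. Since $b_i\to\infty$, the equilibrium condition forces $(\lambda\mathsf a_i-\mathsf z_i\mathsf u_i)^+\to0$ a.e.

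This sequence is dominated by $\lambda\mathsf z_i$, so it is uniformly integrable. Integrating gives $\lambda\le C\|u\|$ for every $\lambda>0$, a contradiction. ∎

## 6. Concluding remarks and future problems

The first remark concerns the extension proposed in [4], in which $Z^s_s$ enters the coefficients. By Theorem 4.2, Lipschitz assumptions cannot suffice for that system on any horizon, even without explicit dependence on $t$. Indeed, add to either example a second backward component, with zero terminal value and with the absolute value of the first component's diagonal integrand as generator. Its discretized initial value is $\mathbb E\int_0^T|\mathcal Z^\Pi_s|ds$, which is unbounded by (4.3). Under (B1) or (B2), Theorem 3.2 defines the diagonal for every input. We have not proved the Lipschitz stability that a fixed point argument for the extended system would need.

The second remark concerns what remains undecided. We do not know the exact worst growth of $\|\mathcal Z^\Pi\|$ when the reference point is a Brownian motion of dimension two, three or four. Nor have we identified the exact modulus of continuity of $\nabla G$ that separates Theorem 3.2 from Theorem 4.2. Finally, our counterexamples depend on the whole Brownian path. It would be interesting to decide whether deterministic Lipschitz coefficients, with possibly degenerate volatility, always admit a diagonal.
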